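\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\title{The Exact Sample Complexity of Encoder Blind\\ Combinatorial Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoder blind combinatorial compressed sensing asks for the recovery of a sparse, binary $m\times n$ encoder $A$ and an $n\times N$ matrix $X$ of $k$-sparse codes from $Y=AX$ alone. Murray and Tanner proved that on the order of $\frac nk\log^2 n$ measurement vectors suffice when $A$ is an expander with parameter $\epsilon\le1/6$, $k$ is proportional to $n$, and the codes are dissociated with random supports. They hypothesised that this order is optimal. We show that it is not, and determine the exact answer. Under the same assumptions, and also for sublinear $k$, a combinatorial decoder succeeds with high probability as soon as $X$ has no zero row. This gives a sharp threshold at $N=\ln n/\ln\frac{n}{n-k}$. Under a stronger dissociation condition, which continuously distributed coefficients satisfy, we also remove all randomness from the supports and allow $\epsilon\le1/3$. Each measurement vector then reveals, by itself and in polynomial time, every column of $A$ that it uses, so $N=\lceil n/k\rceil$ is attainable. The constant $1/3$ is best possible.
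\end{abstract}

\section{Introduction}

Compressed sensing concerns the reconstruction of a $k$-sparse vector $x\in\reals^n$ from $m<n$ linear measurements $y=Ax$. In its combinatorial form the encoder $A$ is binary, with a small number $d$ of ones in each column \cite{berinde}. Murray and Tanner \cite{MT} showed that such measurements can be decoded even when $A$ is unknown. Given enough measurement vectors $Y=AX\in\reals^{m\times N}$, their Decoder-Expander Based Factorisation (D-EBF) algorithm finds both factors up to permutation, that is, up to a common reordering of the columns of $A$ and the rows of $X$.

There is one evident obstruction. If row $l$ of $X$ is zero, then $Y$ does not depend on column $l$ of $A$. We call such a column \emph{unused}. The guarantee in \cite{MT} requires a typical column to be used on the order of $\log^2 n$ times. We prove that it is enough for every column to be used once.

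Section \ref{sec:exp} recalls the facts we need about expanders, and Section \ref{sec:model} describes the data model. Our two theorems are stated in Section \ref{sec:results} and compared with earlier work in Section \ref{sec:related}. The first is proved in Sections \ref{sec:mp} and \ref{sec:theory}, and the second in Section \ref{sec:lattice}. Proofs of the supporting lemmas are in the appendices.

\subsection{Expander graphs and dissociated codes}\label{sec:exp}

We identify the $l$th column $a_l$ and the $j$th row $\tilde a_j$ of $A$ with their supports. For $T\subseteq[n]$ let $\cN(T)=\bigcup_{l\in T}a_l$. The set of \emph{unique neighbours} of $l\in T$ is
\[
U(l,T)=a_l\setminus\cN(T\setminus\{l\}),
\]
and we put $U(l,T)=\emptyset$ for $l\notin T$. Removing other columns from $T$ can only enlarge $U(l,T)$.

\begin{definition}[\textbf{Expander}]
We write $A\in\cE^{m\times n}_{k,\epsilon,d}$ if $A\in\{0,1\}^{m\times n}$ has $d$ ones per column and $|\cN(T)|>(1-\epsilon)d|T|$ whenever $1\le|T|\le k$.
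\end{definition}

Counting the ones in the columns indexed by $T$ gives the standard inequality
\begin{equation}\label{eq:unique}
\sum_{l\in T}|U(l,T)|\ge2|\cN(T)|-d|T|.
\end{equation}
Say that $l$ is \emph{exposed in} $T$ if $|U(l,T)|\ge d/3$. If $A\in\cE^{m\times n}_{k,1/6,d}$ and $k\ge2$, then the following hold.
\begin{itemize}
\item[(E1)] Two different columns share fewer than $d/3$ rows.
\item[(E2)] If $1\le|T|\le k$, then more than half of the elements of $T$ are exposed in $T$.
\end{itemize}
Here (E1) is expansion for $|T|=2$. For (E2), the sum in \eqref{eq:unique} exceeds $2d|T|/3$, whereas it would be at most $(d+d/3)|T|/2$ if at most half of $T$ were exposed.

\begin{definition}[\textbf{Dissociated vectors}]
A vector $x$ is \emph{dissociated} if different subsets of $\supp(x)$ have different sums of entries. It is \emph{$(M,\eta)$-dissociated} if $|c^Tx|\ge\eta$ for every nonzero integer vector $c$ with $\supp(c)\subseteq\supp(x)$ and $\|c\|_\infty\le M$.
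\end{definition}

Thus a vector is dissociated iff it is $(1,\eta)$-dissociated for some $\eta>0$.

\subsection{The Permuted Striped Block (PSB) model and its extension}\label{sec:model}

In the \emph{original PSB model} of \cite{MT}, the ratios $k/n$ and $m/n$ and the degree $d$ are constant. The columns of $A$ are divided into
\[
\beta=\big\lceil n/\lfloor m/d\rfloor\big\rceil
\]
independent blocks. Each block is a uniformly random sequence of at most $\lfloor m/d\rfloor$ disjoint $d$-subsets of $[m]$, so each row of $A$ has at most $\beta$ ones. The matrix $X$ is independent of $A$ and has independent, dissociated columns with uniformly random supports of size $k$.

Conditional on $A\in\cE^{m\times n}_{k,1/6,d}$, the main theorem of \cite{MT} states that D-EBF succeeds with probability $1-O(n^{1-\sqrt\nu}\log^2n)$ if $N\ge\nu C\frac nk(\ln^2n+\ln n)$. Here $\nu>1$ is a constant and $C$ is a factor of constant order which depends on the model. After conditioning on $A$, that setting is a special case of the following one.

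\begin{definition}[\textbf{Extended PSB model}]\label{def:model}
Let $k<m<n$ and $d$ satisfy $k\to\infty$ and $d=n^{o(1)}$ as $n\to\infty$.
\begin{itemize}
\item $A$ is any fixed member of $\cE^{m\times n}_{k,1/6,d}$ with at most $\beta$ ones per row.
\item $S_1,S_2,\dots$ are independent, uniformly random $k$-subsets of $[n]$, and $x_i$ is any dissociated vector with support $S_i$. Its values may depend on $A$ and on all of the supports.
\end{itemize}
For each $N$ we put $X=[x_1\cdots x_N]$ and $Y=AX=[y_1\cdots y_N]$.
\end{definition}

This includes sublinear sparsity with the usual parameters $d=O(\log(n/k))$ and $m=O(k\log(n/k))$. All asymptotic estimates in this model are uniform in $A$ and in the nonzero values. We write
\[
\alpha=\frac kn,\qquad N_*=\frac{\ln n}{-\ln(1-\alpha)}\le\frac nk\ln n,\qquad N_-=\lceil0.99N_*\rceil,\qquad N_+=\lceil2N_*\rceil.
\]

\subsection{Summary of contributions}\label{sec:results}

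Call an output $(\hat A,\hat X)$ \emph{complete} if, up to permutation, it consists of all the used columns of $A$ and all the nonzero rows of $X$. A decoder \emph{succeeds} if it returns $A$ and $X$ up to permutation. Our first theorem concerns MP-EBF, Algorithm \ref{alg:mp}, a variant of D-EBF whose only inputs are $Y$ and $d$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all large $n$, Statements 1--3 hold for the output $(\hat A,\hat X)$ of MP-EBF in the extended PSB model.
\begin{enumerate}
\item \textbf{The output is always accurate:} up to permutation, $\hat A$ consists of used columns of $A$, and each nonzero of $\hat X$ equals the corresponding entry of $X$. If $\hat A\hat X=Y$, then the output is complete.
\item \textbf{Success occurs as soon as every column is used:} with probability at least $1-n^{-c}$, simultaneously for all $N$, MP-EBF succeeds iff $X$ has no zero row. On the same event its output is complete for all $N\ge N_-$.
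\item \textbf{The threshold is sharp:} uniformly in $N$,
\[
\prob(\text{MP-EBF succeeds})=\exp\big(-n(1-k/n)^N\big)+o(1).
\]
Moreover, the probability of failure is at most $n^{-c\lfloor N/N_+\rfloor}$.
\item \textbf{No decoder has a lower threshold:} in the original PSB model with $d\ge2$, if $N_*-N\to\infty$, then the success probability of every decoder tends to zero.
\end{enumerate}
\end{theorem}

Our second theorem is deterministic. It places no restriction on the row weights or on the relative sizes of the parameters. Call $S\subseteq[n]$ \emph{expanding} if $|\cN(T)|>2d|T|/3$ for every nonempty $T\subseteq S$. If $A\in\cE^{m\times n}_{k,\epsilon,d}$ with $\epsilon\le1/3$, then every set of size at most $k$ is expanding.

\begin{theorem}\label{thm:single}
Let $A\in\{0,1\}^{m\times n}$ have distinct columns, each with $d$ ones, and let $b\in\mathbb N$. Suppose that every column $x_i$ of $X$ is $(8^m,2^{-b})$-dissociated and has an expanding support $S_i$.
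\begin{enumerate}
\item \textbf{Each measurement vector can be factorised alone:} let $\tilde y$ be rational with $\|\tilde y-Ax_i\|_\infty\le2^{-b-4m}$. In time polynomial in $m$, $b$ and the bit length of $\tilde y$, L-EBF (Algorithm \ref{alg:lattice}) returns exactly the columns $a_l$, $l\in S_i$. It returns their coefficients with error at most $2^m\|\tilde y-Ax_i\|_\infty$.
\item \textbf{The counting bound is attained:} $A$ and $X$ are recovered up to permutation, with the same accuracy, whenever $X$ has no zero row. For $A\in\cE^{m\times n}_{k,1/3,d}$, any $\lceil n/k\rceil$ supports of size $k$ which cover $[n]$ suffice.
\item \textbf{The constant $1/3$ is optimal:} for every $\epsilon>1/3$ there are $k,d,m$, matrices $B,B'\in\cE^{m\times k}_{k,\epsilon,d}$ with different sets of columns, and vectors $x,x'$, each with rationally independent entries, such that $Bx=B'x'$.
\item \textbf{Plain dissociation is not enough:} if $x$ and $x'$ need only be dissociated with full support, then such examples exist for every $\epsilon>0$.
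\end{enumerate}
\end{theorem}

We make several comments on these results.
\begin{itemize}
\item \textbf{Sample complexity:} Theorem \ref{thm:main} disproves the hypothesis in \cite{MT} that two logarithmic factors are needed. In the original model it locates the threshold for all decoders to within a bounded number of measurement vectors. At the sample size used in \cite{MT}, it improves the failure probability from a power of $1/n$ to $\exp(-\Omega(\log^2n))$.

\item \textbf{Computational complexity:} for $N=O(N_*)$, a Chernoff bound shows that with high probability each row of $X$ has $O(\log n)$ nonzeros. By Lemmas \ref{lem:accuracy} and \ref{lem:load}, MP-EBF then takes $O(d^2nN\log n)$ operations in total. This is $O(n\log^2n)$ in the original model. The bound in \cite{MT} is $O(k^2(n+N)N)$ per iteration.

\item \textbf{The stronger dissociation condition:} rationally independent nonzeros satisfy it for some $b$, so it holds almost surely for independent, continuously distributed coefficients. If these have densities bounded by $\rho$, a fixed nonzero integer combination lies within $2^{-b}$ of zero with probability at most $2^{1-b}\rho$. A union bound over $N(2\cdot8^m+1)^k$ combinations shows that $b=O(km+\log(2+\rho N/\delta))$ works with probability $1-\delta$. Thus L-EBF needs polynomially many bits of each measurement, and its guarantee covers only exponentially small noise.

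\item \textbf{Expansion only where it is used:} the concluding section of \cite{MT} asks whether $\epsilon\le1/6$ can be relaxed, and whether expansion is needed only on the supports that occur. Theorem \ref{thm:single} gives both under its condition on the coefficients. This also lowers the measurement rate from $O(k\log(n/k))$ to $O(k)$ when $k$ is a power of $n$, as the next corollary shows.
\end{itemize}

\begin{corollary}[\textbf{Blind recovery with $m=O(k)$}]\label{cor:rate}
Fix $\gamma\in(0,1)$. Let $k\ge n^\gamma$, $d=9\lceil1/\gamma\rceil$ and $m=24dk$, and fix any $N\le n^2$ supports of size at most $k$. If the columns of $A$ are independent, uniformly random $d$-subsets of $[m]$, then with probability at least $1-2/n$ they are distinct and all $N$ supports are expanding. Theorem \ref{thm:single} then applies to all $(8^m,2^{-b})$-dissociated codes with these supports.
\end{corollary}

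\subsection{Related work}\label{sec:related}

The closest work is \cite{MT}, and we know of no later improvement of its guarantee. The operations of MP-EBF, which are to extract repeated values, cluster their locations by overlap, and peel, are those of D-EBF. They build on decoders for a known expander \cite{jafarpour,MST}. What is new in Theorem \ref{thm:main} is the analysis. Murray and Tanner recover one column at a time and ask that each column be used many times. We instead study the states in which the decoder can stall. This viewpoint comes from stopping sets in coding theory \cite{di}, and our count of connected sets of bad columns is in the spirit of Beck \cite{beck}.

For square real dictionaries, Spielman, Wang and Wright \cite{SWW} used linear programming to find sparse vectors in a subspace. Their sample bound was later reduced to the coupon collector order $n\log n$ \cite{adamczak,BN}. Slawski, Hein and Lutsik \cite{SHL} recover a binary factor from the affine hull of the data, in time exponential in the rank. These methods need $X$ to have full row rank, and hence $N\ge n$. Here $N$ may be logarithmic in $n$, or even bounded.

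Factorising a single measurement vector is a real-valued form of the hidden subset sum problem. The first step of L-EBF, which finds the span of the used columns, adapts the orthogonal lattice attack of Nguyen and Stern \cite{NS}; see also \cite{NW}. The difficult step is to extract the binary vectors from that span. For dense random vectors, Coron and Gini gave a heuristic polynomial time method with $m$ of order $k^2$ \cite{CG1} and a provable statistical method \cite{CG2}. Our test for this step, Lemma \ref{lem:lp}, applies to every expanding set. Its proof adapts the estimate behind the $\ell_1$ restricted isometry property of expanders \cite{berinde}.

\section{Merge-Peel Expander Based Factorisation (MP-EBF)}\label{sec:mp}

\subsection{Overview of the MP-EBF algorithm}

The algorithm maintains residuals $r_1,\dots,r_N$ and a family of subsets of $[m]$, called \emph{fragments}. The \emph{level set} of $r_i$ with value $q\ne0$ is the set of positions at which $r_i$ equals $q$. It is \emph{large} if it has at least $d/3$ elements.

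\begin{algorithm}[ht]
\caption{MP-EBF$(Y,d)$}\label{alg:mp}
\begin{algorithmic}[1]
\STATE Start with no fragments and with $r_i=y_i$ for all $i$.
\WHILE{one of the following operations is possible}
\STATE \textbf{Merge:} if two fragments share at least $d/3$ rows, replace them by their union.
\STATE \textbf{Extract:} otherwise, if a large level set of a residual lies in no fragment, make it a fragment.
\STATE \textbf{Peel:} otherwise, take a large level set of some $r_i$, with value $q$, which lies in a fragment $F$ of size $d$. Set $\hat x_{F,i}\leftarrow q$ and $r_i\leftarrow r_i-q\mathbf 1_F$.
\ENDWHILE
\STATE Return the fragments of size $d$ as the columns of $\hat A$, and $\hat X$ with all unassigned entries zero.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textbf{Accuracy and cost of MP-EBF}]\label{lem:accuracy}
In the extended PSB model, the following hold throughout a run of MP-EBF.
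\begin{enumerate}
\item There are sets $T_i\subseteq S_i$ with $r_i=\sum_{l\in T_i}x_{l,i}a_l$. The large level sets of $r_i$ are exactly the sets $U(l,T_i)$ with $l$ exposed in $T_i$, and their values are $x_{l,i}$.
\item Every fragment lies in exactly one column of $A$, and that column is used.
\item If $l\in S_i\setminus T_i$, then $a_l$ is a fragment and $\hat x_{a_l,i}=x_{l,i}$. No other entries have been assigned.
\end{enumerate}
If each row of $X$ has at most $D$ nonzeros, then the algorithm can be implemented to terminate after $O(mN+dkN(d\beta D+\log m))$ arithmetic operations and comparisons.
\end{lemma}

\subsection{Hidden and hard columns}

We now give a criterion for decoding which depends only on $A$ and the first $N_+$ supports.

\begin{definition}[\textbf{Hidden, easy and hard columns}]\label{def:hard}
Column $l$ is \emph{hidden} if $\bigcup_{i\le N_-}U(l,S_i)\ne a_l$. It is \emph{easy} if one of the sets $W=U(l,S_i)$, $i\le N_-$, has both of the following properties:
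\begin{itemize}
\item $|W|\ge3d/5$;
\item every $j\in a_l$ belongs to some $U(l,S_{i'})$, $i'\le N_-$, with $|U(l,S_{i'})\cap W|\ge d/3$.
\end{itemize}
Here $i'=i$ is allowed. A column which is not easy is \emph{hard}.
\end{definition}

Let $H$ be the graph on $[n]$ which joins distinct $l,h$ when $a_l\cap a_h\neq\emptyset$ and $l,h\in S_i$ for some $i\le N_+$. Define the following events.
\begin{itemize}
\item $\Lambda_1$: no two hidden columns are within distance two in $H$.
\item $\Lambda_2$: either (i) there are at most $k/(2N_+)$ hard columns, or (ii) every connected set of at most $600$ vertices of $H$ contains fewer than $100$ hard columns.
\end{itemize}

\begin{lemma}[\textbf{A sufficient condition for decoding}]\label{lem:stall}
Suppose that $k\ge400$, $N\ge N_-$, and $\Lambda_1$ and $\Lambda_2$ hold. Then MP-EBF terminates with $T_i=\emptyset$ for every $i\le\min\{N,N_+\}$.
\end{lemma}

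Both lemmas are proved in Appendix \ref{app:det}. The idea of the second is as follows. The event $\Lambda_2$ confines the undecoded columns to clusters of size at most $k$. Expansion, applied to a whole cluster and so across different measurement vectors, forces more than half of the cluster to be hidden. This is incompatible with $\Lambda_1$.

\section{Theoretical guarantees for MP-EBF under the PSB model}\label{sec:theory}

\subsection{Hidden and hard columns are scattered}

Let $p(s)$ be the probability that a uniform $(k-1)$-subset of an $(n-1)$-set meets a fixed subset of size $s-1$, and put $p=p(\beta)$. If $S$ is a uniform $k$-subset of $[n]$ and $j\in a_l$, then
\begin{equation}\label{eq:alone}
\prob\big(j\in U(l,S)\big)=\alpha\big(1-p(|\tilde a_j|)\big)\ge\alpha(1-p).
\end{equation}
No assumption on $p$ is needed, because expansion already controls it.

\begin{lemma}[\textbf{Collision probability}]\label{lem:load}
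In the extended PSB model, $\alpha\beta\le6/5+\alpha+o(1)$ and
\[
p\le\min\{4/9,\ 1/3+\alpha\}+o(1).
\]
Furthermore, $\alpha<0.14$ for all large $n$.
\end{lemma}

There may be polynomially many hidden columns at the threshold. The bound $p\le4/9+o(1)$ is nevertheless enough to exclude a nearby pair of them.

\begin{lemma}[\textbf{The decoding condition is likely}]\label{lem:likely}
There is an absolute constant $c_0>0$ such that $\prob(\Lambda_1\cap\Lambda_2)\ge1-n^{-c_0}$ for all large $n$.
\end{lemma}

We also need the classical estimates for coupons collected in groups.

\begin{lemma}[\textbf{Unused columns}]\label{lem:coupon}
Let $Z_N$ be the number of zero rows of $X$ and let $\lambda_N=n(1-\alpha)^N$. Then $\mathbb EZ_N=\lambda_N$, $\operatorname{Var}Z_N\le\lambda_N$, and $\prob(Z_N=0)=e^{-\lambda_N}+o(1)$ uniformly in $N$.
\end{lemma}

These three lemmas are proved in Appendix \ref{app:prob}.

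\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Statement 1.} Accuracy is Lemma \ref{lem:accuracy}. If $\hat A\hat X=Y$, then all residuals vanish. Nonempty subset sums of the nonzeros of a dissociated vector are nonzero, so every $T_i$ is empty and the output is complete.

\emph{Statement 2.} Let $\Lambda_3$ be the event that $Z_{N_-}>0$ and $Z_{N_+}=0$. By Lemma \ref{lem:coupon} and the inequalities of Chebyshev and Markov,
\[
\prob(\Lambda_3^c)\le1/\lambda_{N_-}+\lambda_{N_+}=O(n^{-0.01}).
\]
By Lemma \ref{lem:likely}, the event $\Lambda=\Lambda_1\cap\Lambda_2\cap\Lambda_3$ therefore has probability at least $1-n^{-c}$ for an absolute constant $c>0$.

Assume $\Lambda$. For $N_-\le N\le N_+$ the output is complete by Lemma \ref{lem:stall}. For $N>N_+$ the same lemma shows that the first $N_+$ vectors are fully decoded. Their supports cover $[n]$, so every column of $A$ is a fragment at termination. If any $T_i$ were then nonempty, (E2) would provide an exposed column and Peel would still be possible. The output is therefore complete for all $N\ge N_-$.

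For $N<N_-$ the matrix $X$ has a zero row. Since MP-EBF returns only used columns, it follows for every $N$ that it succeeds iff $Z_N=0$.

\emph{Statement 3.} The formula follows from Statement 2 and Lemma \ref{lem:coupon}. The argument above shows that $\Lambda$, which depends only on $N_+$ supports, implies success whatever other measurement vectors are present. It does not depend on the order in which the vectors are processed. We may thus apply it to each of $\lfloor N/N_+\rfloor$ disjoint groups of $N_+$ supports. The groups are independent, which gives the bound on the failure probability.

\emph{Statement 4.} Here $\alpha$ and $d$ are constant and $\beta$ is bounded. We have $\lambda_N=(1-\alpha)^{N-N_*}\to\infty$. The mean and variance bounds of Lemma \ref{lem:coupon} do not involve $A$, so $Z=Z_N\to\infty$ in probability.

Condition on $X$, on the used columns of $A$, and on any randomness of the decoder. This fixes the decoder's output. Some block of $A$ contains $z\ge Z/\beta$ unused columns. A chosen one of them is uniformly distributed over the $d$-subsets of the rows not occupied by the used columns of that block, and there are at least $zd$ such rows. For the decoder to succeed, its $n$ output columns must include the $n-Z$ used columns, and the chosen column must be among the other $Z$. The conditional probability of success is therefore at most
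\[
Z\Big/\binom{zd}{d}\le\frac{Z}{z^d}\le\beta^dZ^{1-d},
\]
which tends to zero in probability.
\end{proof}

\section{Lattice-Expander Based Factorisation (L-EBF)}\label{sec:lattice}

\subsection{Overview of the L-EBF algorithm}

L-EBF treats one vector $y=Ax$ at a time. It first uses the integer relations among the entries of $y$ to find the span $V$ of the used columns. It then extracts the columns from $V$ by means of the polytopes
\[
P_j(V)=\Big\{w\in V:\ w\ge0,\ w_j=1,\ \sum_{h=1}^mw_h=d\Big\},\qquad j\in[m].
\]
We use two published results. Rational linear programs can be solved in polynomial time \cite{khachiyan}. Also, given a rational basis of a lattice of rank $m$, the LLL algorithm computes in polynomial time a basis with the following property \cite[Propositions 1.12 and 1.26]{LLL}: if the lattice contains $t$ linearly independent vectors of Euclidean norm at most $R$, then the first $t$ basis vectors have norm at most $2^{(m-1)/2}R$.

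\begin{algorithm}[ht]
\caption{L-EBF$(\tilde y,d,b)$}\label{alg:lattice}
\begin{algorithmic}[1]
\STATE Put $\zeta=2^{-b-4m}$ and apply LLL to the lattice $\{(c,\,c^T\tilde y/\zeta):c\in\mathbb Z^m\}$.
\STATE Let $V\subseteq\reals^m$ be the orthogonal complement of the parts $c$ of the basis vectors of norm at most $4^m$.
\WHILE{$V\ne\{0\}$}
\STATE Find $j$ such that $P_j(V)$ is a single point $a$.
\STATE Output the column $a$ with coefficient $q=\tilde y_j$.
\STATE Set $\tilde y\leftarrow\tilde y-qa$ and $V\leftarrow\{w\in V:w_j=0\}$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textbf{Recovery of the span}]\label{lem:span}
Let $x$ be $(8^m,2^{-b})$-dissociated with expanding support $S$, and let $\|\tilde y-Ax\|_\infty\le\zeta$. Then $|S|\le m$, and line 2 computes $V=\spn\{a_l:l\in S\}$.
\end{lemma}

\begin{lemma}[\textbf{An exact test for unique neighbours}]\label{lem:lp}
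Let $T$ be expanding and let $V=\spn\{a_l:l\in T\}$. Then $P_j(V)$ is a single point iff $j\in U(l,T)$ for some $l\in T$. In that case $P_j(V)=\{a_l\}$.
\end{lemma}

These lemmas and Corollary \ref{cor:rate} are proved in Appendix \ref{app:lattice}.

\subsection{Proof of Theorem \ref{thm:single}}

\begin{proof}
\emph{Statement 1.} We claim that at the start of each iteration $V=\spn\{a_l:l\in T\}$, where $T\subseteq S_i$ indexes the columns not yet output. Lemma \ref{lem:span} gives this initially. If $T\neq\emptyset$, then \eqref{eq:unique} shows that some $U(l,T)$ is nonempty. By Lemma \ref{lem:lp}, line 4 finds a row $j\in U(l,T)$, for some $l\in T$, and the column $a_l$. The $j$th entry of $\sum_{h\in T}z_ha_h$ is $z_l$. Line 6 therefore replaces $T$ by $T\setminus\{l\}$, which proves the claim.

Every column of $S_i$ which contains $j$, other than $l$, has already been output. The error in the new coefficient is thus at most the input error plus the sum of the earlier errors. By induction the error at step $t\le m$ is at most $2^{t-1}$ times the input error.

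There are at most $m$ iterations. Line 4 is carried out by minimising and maximising each coordinate over each $P_j(V)$. These linear programs have $O(m)$ constraints, with integer coefficients of modulus at most $4^m$. The running time is therefore polynomial.

\emph{Statement 2.} Apply Statement 1 to every $y_i$ and identify equal output columns. The columns of $A$ are distinct, so this gives every used column and its row of $X$.

\emph{Statement 3.} Let $d$ be even and partition $[2d]$ into sets $I_1,\dots,I_4$ of size $d/2$. Put
\[
a_1=I_1\cup I_2,\quad a_2=I_3\cup I_4,\quad a_3=I_2\cup I_3,\quad a_3'=I_1\cup I_4.
\]
In both $B=[a_1\ a_2\ a_3]$ and $B'=[a_1\ a_2\ a_3']$, two columns cover at least $3d/2$ rows and three cover $2d$. Both matrices lie in $\cE^{2d\times3}_{3,\epsilon,d}$ for every $\epsilon>1/3$. Since $a_3=a_1+a_2-a_3'$, we have $Bx=B'x'$ for $x'=(x_1+x_3,\,x_2+x_3,\,-x_3)$. If $x$ has rationally independent entries, then so does $x'$.

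\emph{Statement 4.} Take $d>\max\{2,2/\epsilon\}$ and rows $1,\dots,d,1',\dots,d'$. Let $B$ have the columns $u=\{1,\dots,d\}$ and $v=\{1',\dots,d'\}$, a column $e_i=\{i\}$ for each $i\in[d]$, and a column $e_{ij}=\{i,j'\}$ for each $i<j$. Pad each $e_i$ and $e_{ij}$ to size $d$ with new rows of its own. Obtain $B'$ by exchanging $i$ and $i'$, for every $i$, in the padded columns. The two sets of columns differ. In either matrix any $t$ columns cover at least $(d-2)t>(1-\epsilon)dt$ rows.

Choose $x_u$, $x_v$ and the $x_{ij}$ so that, together with $1$, they are rationally independent. Put
\[
x_i=1-\sum_{j>i}x_{ij}+\sum_{h<i}x_{hi}.
\]
In $Bx$ the padded columns contribute exactly one more to row $i$ than to row $i'$. Hence $Bx=B'x'$, where $x'_u=x_u+1$, $x'_v=x_v-1$, and the other entries are unchanged.

Finally, consider a relation among the entries of $x$, or of $x'$, with coefficients $c\in\{0,\pm1\}^k$. Rational independence gives $c_u=c_v=0$, $\sum_ic_i=0$ and $c_{ij}=c_i-c_j$. If some $c_i$ were nonzero, then two of them would have opposite signs and some $|c_{ij}|$ would equal $2$. Thus $c=0$, and both vectors are dissociated with full support.
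\end{proof}

\section{Concluding remarks and potential extensions}

We have shown, in two settings, that unused columns are the only obstruction to encoder blind decoding. For dissociated codes with random supports and $\epsilon\le1/6$, this holds with high probability. For more strongly dissociated codes and $\epsilon\le1/3$, it holds for all supports. Three questions remain.
\begin{itemize}
\item \textbf{Weaker expansion with random supports:} the counterexamples in Theorem \ref{thm:single} use chosen supports. They do not rule out Theorem \ref{thm:main} for larger $\epsilon$.
\item \textbf{Moderate problem sizes:} Theorem \ref{thm:main} is asymptotic. Our proof gives a very small constant $c$ and needs very large $n$, and we have not studied the decoders experimentally.
\item \textbf{Noise:} we do not know whether a single measurement vector can be factorised efficiently under inverse polynomial noise.
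\end{itemize}

\appendix

\section{Accuracy and terminal states of MP-EBF}\label{app:det}

\begin{proof}[Proof of Lemma \ref{lem:accuracy}]
Suppose that $r_i=\sum_{l\in T_i}x_{l,i}a_l$. By dissociation, each nonempty level set has the form $\{j:\tilde a_j\cap T_i=J\}$ for a nonempty $J\subseteq T_i$. If $|J|\ge2$, it is not large, by (E1). If $J=\{l\}$, it is $U(l,T_i)$ and has value $x_{l,i}$.

The three assertions now follow by induction, starting from $T_i=S_i$. Extract creates a subset of a used column with at least $d/3$ elements. By (E1) this subset lies in no other column. Also by (E1), Merge joins only fragments of the same column, and the fragment used by Peel for $U(l,T_i)$ is $a_l$. Peel therefore records $x_{l,i}$ and removes $l$ from $T_i$.

Each set $U(l,T_i)$ only grows until $l$ is peeled, and an extracted set always remains inside a fragment. Hence there are at most $dkN$ extractions, $dkN$ merges and $kN$ peels.

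For the cost, note that the sets extracted for one pair $(l,i)$ are nested. They lie in a single fragment whenever no merge is possible. Each column thus has at most $D+1$ fragments at any time, and each row lies in at most $\beta(D+1)$ fragments. Keep a list of these for each row. The overlaps of a set of at most $d$ rows with all fragments can then be found in $O(d\beta D)$ operations. This is needed only when a fragment is created or a large level set appears or grows, which happens $O(dkN)$ times. Each fragment also keeps a linked list of the level sets found inside it, and these are queued for peeling once it has size $d$. Finally, reading $Y$ and maintaining the level sets in search trees keyed by value costs $O(mN+dkN\log m)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stall}]
Consider the terminal state. Every large level set lies in a fragment, and two fragments sharing at least $d/3$ rows are equal. If $l$ is exposed in some $T_i$, then $a_l$ is not a fragment, since otherwise Peel would be possible. Also, if $a_l$ is not a fragment, then $l$ has never been peeled, and so
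\begin{equation}\label{eq:mono}
l\in T_i\quad\text{and}\quad U(l,S_i)\subseteq U(l,T_i)\qquad\text{whenever }l\in S_i.
\end{equation}

\emph{Step 1: every easy column is a fragment.} Suppose that $l$ is easy and $a_l$ is not a fragment. By \eqref{eq:mono}, the set $W$ and the sets $U(l,S_{i'})$ of Definition \ref{def:hard} lie in large level sets, and hence in fragments. All these fragments share at least $d/3$ rows with the one containing $W$, so they are equal. This fragment covers $a_l$, a contradiction.

\emph{Step 2: pieces.} Let $I=[\min\{N,N_+\}]$. For $i\in I$, join two elements of $T_i$ if their columns intersect, and call the connected components \emph{pieces}. Let $G$ be the union of these graphs over $i\in I$. It is a subgraph of $H$.

If $C$ is a piece of $T_i$ and $l\in C$, then $U(l,C)=U(l,T_i)$. Consequently, a column exposed in a union of pieces is exposed in some $T_i$. It is then not a fragment, and so it is hard by Step 1. With (E2) this gives the following.
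\begin{equation}\label{eq:half}
\text{In a nonempty union of pieces with at most $k$ elements, more than half are hard.}
\end{equation}
Suppose that some $T_i$, $i\in I$, is nonempty. Let $Q$ be a connected component of $G$. It is a union of pieces.

\emph{Step 3: $|Q|\le k$.} Under alternative (i) of $\Lambda_2$, \eqref{eq:half} gives $|T_i|\le k/N_+$ for each $i\in I$, and the claim follows.

Assume alternative (ii). We first show that every piece $C$ has size $t<200$. By \eqref{eq:half}, more than $t/2$ of its elements are hard, which excludes $200\le t\le600$. If $t>600$, traverse a spanning tree of $C$ to obtain a walk with at most $2t$ terms that visits every vertex. Cut it into at most $\lceil2t/600\rceil\le t/200$ segments of at most $600$ terms. One segment contains more than $100$ distinct hard columns, contrary to (ii).

If $|Q|\ge200$, start with one piece of $Q$ and repeatedly add a piece which meets the current union and enlarges it. Since $Q$ is connected, we reach a connected union of pieces whose size lies in $[200,400)$. By \eqref{eq:half} it contains more than $100$ hard columns, again contrary to (ii). Hence $|Q|<200\le k$.

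\emph{Step 4: every column exposed in $Q$ is hidden.} Let $l$ be exposed in $Q$. By Step 2, $a_l$ is not a fragment, so \eqref{eq:mono} applies. For each $i\in I$ with $l\in S_i$, the piece of $T_i$ containing $l$ lies in $Q$. Therefore
\[
U(l,T_i)\supseteq U(l,Q)\cup U(l,S_i).
\]
Since $|U(l,Q)|\ge d/3$, all of these level sets are large and lie in one fragment $F\subsetneq a_l$. In particular $\bigcup_{i\le N_-}U(l,S_i)\subseteq F$, so $l$ is hidden. We also have $U(l,Q)\subseteq F\neq a_l$. An exposed column exists by (E2), so $|Q|\ge2$.

\emph{Step 5: conclusion.} Choose a neighbour in $G$ of each column exposed in $Q$. By Step 4 and $\Lambda_1$, exposed columns are at mutual distance at least three. The chosen neighbours are therefore distinct and not exposed. At most half of $Q$ is then exposed, which contradicts (E2).
\end{proof}

\section{Supporting lemmas for Theorem \ref{thm:main}}\label{app:prob}

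Throughout this appendix $S$ is a uniform $k$-subset of $[n]$. We use the bound $\prob(L\subseteq S)\le\alpha^{|L|}$ and Bernoulli's inequality $1-t\alpha\le(1-\alpha)^t$ for $t\ge1$.

\begin{proof}[Proof of Lemma \ref{lem:load}]
Let $\beta_j=|\tilde a_j|$, and let $\bar\beta=nd/m$ be the average row weight. Expansion of a $k$-set gives $m>5dk/6$. Hence $m/d\to\infty$ and
\[
\alpha\bar\beta<6/5,\qquad\bar\beta\le\beta\le(1+o(1))\bar\beta+1.
\]
This proves the first assertion. Since $nd>m$, two columns intersect, so (E1) forces $d\ge4$. Thus $\bar\beta>4$ and $\beta\ge5$.

The increment $p(s+1)-p(s)$ is the probability that the random subset contains one given element and avoids $s-1$ others. It is nonincreasing in $s$ and at most $\alpha$. As $p(1)=0$, we obtain $p\le\alpha(\beta-1)$ and $p(s)\ge p\,(s-1)/(\beta-1)$ for $1\le s\le\beta$.

By \eqref{eq:unique}, fewer than $dk/3$ pairs $(j,l)$ satisfy $l\in S$ and $j\in a_l\setminus U(l,S)$. Taking expectations and applying the Cauchy--Schwarz inequality,
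\[
\frac13>\frac1{nd}\sum_{j:\beta_j\ge1}\beta_j\,p(\beta_j)\ge\frac{p}{nd(\beta-1)}\sum_j\beta_j(\beta_j-1)\ge p\,\frac{\bar\beta-1}{\beta-1}.
\]
This gives both
\[
p\le\frac{(1+o(1))\bar\beta}{3(\bar\beta-1)}\le\frac49+o(1)
\]
and
\[
p\le\frac13+p\,\frac{\beta-\bar\beta}{\beta-1}\le\frac13+\alpha(\beta-\bar\beta)\le\frac13+\alpha+o(1).
\]
Finally, $5/9-o(1)\le1-p(5)=(1-\alpha)^4+o(1)$. Since $0.86^4<0.55<5/9$, we have $\alpha<0.14$ for large $n$.
\end{proof}

The graph $H$ and the sets of hidden and hard columns depend on the same supports. The next lemma separates them.

\begin{lemma}[\textbf{Counting connected sets}]\label{lem:trees}
Fix integers $s\le t$, and let ``bad'' mean either hidden or hard. Suppose that for every set $L$ of $s$ columns and every $J\subseteq[N_+]$ with $|J|<t$ the following holds: if the supports indexed by $J$ are ignored in Definition \ref{def:hard}, then all of $L$ is bad with probability at most $\theta$. Then the probability that some connected set of at most $t$ vertices of $H$ contains $s$ bad columns is at most $n^{1+o(1)}\theta$.
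\end{lemma}

\begin{proof}
Define a \emph{pattern} to be a sequence of at most $t$ distinct columns in which each column after the first is given a label $i\le N_+$ and an earlier column that it intersects, called its parent. The pattern \emph{occurs} if each such column and its parent belong to the support named by the label. Every connected set of at most $t$ vertices of $H$ is the column set of a pattern that occurs.

Give a pattern the weight $\alpha^e$, where $e$ is the number of distinct memberships $l\in S_i$ that it requires. This bounds its probability of occurring. There are $n$ patterns of length one. To extend a pattern we choose a parent in at most $t$ ways and a new column in at most $d\beta$ ways. A new label adds two memberships, while a label already in use adds one. Each extension thus multiplies the total weight by at most
\[
td\beta(N_+\alpha^2+t\alpha)=O(d\log n)=n^{o(1)},
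\]
because $\alpha\beta=O(1)$ and $\alpha N_+=O(\log n)$. The total weight of all patterns is at most $n^{1+o(1)}$.

Fix a pattern, its set of labels $J$, and one of the at most $2^t$ choices of $L$ among its columns. A bad column remains bad when supports are ignored. The supports with indices outside $J$ are independent of whether the pattern occurs. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:likely}]
Write $E(l,j)$ for the event $j\in U(l,S)$, where $j\in a_l$. Given $E(l,j)$, the set $S\setminus\{l\}$ is a uniform $(k-1)$-subset of $[n]\setminus\tilde a_j$. Note that $\beta=O(n/k)=o(n)$.

\emph{The event $\Lambda_1$.} Fix $l\ne h$, $j\in a_l$ and $j'\in a_h$. By \eqref{eq:alone} and Lemma \ref{lem:load}, for large $n$,
\begin{align*}
\prob\big(E(l,j)\cup E(h,j')\big)&\ge\prob\big(E(l,j)\big)+\prob\big(E(h,j'),\ l\notin S\big)\\
&\ge\alpha(1-p)\Big(2-\frac k{n-\beta}\Big)\ge\alpha\Big(\frac59\cdot1.86-o(1)\Big)\ge1.03\alpha.
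\end{align*}
If $l$ and $h$ are both hidden, then for one of the $d^2$ pairs $(j,j')$ this union fails for every support considered. With at most two supports ignored, this has probability at most
\[
d^2(1-\alpha)^{1.03(N_--2)}\le n^{-1.0197+o(1)}.
\]
Lemma \ref{lem:trees}, with $s=2$ and $t=3$, gives $\prob(\Lambda_1^c)\le n^{-0.01}$ for large $n$.

\emph{The event $\Lambda_2$ when $\alpha\ge10^{-3}$.} Here $d\le\beta$, and $\beta$ is bounded by an absolute constant. Each column intersects at most $d\beta$ others. Hence
\[
\prob\big(U(l,S)=a_l\big)\ge\alpha(1-\alpha)^{d\beta}-o(1)\ge c_1
\]
for an absolute constant $c_1>0$. A single such support among the first $N_-$ makes $l$ easy. Since $\alpha<0.14$, we have $N_-\ge\ln n$, so the expected number of hard columns is at most $n^{1-c_1}$. By Markov's inequality, alternative (i) fails with probability at most $2N_+n^{-c_1}/\alpha=n^{-c_1+o(1)}$.

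\emph{The event $\Lambda_2$ when $\alpha<10^{-3}$.} Now $p\le0.34$ for large $n$. Given $l\in S$, the expected size of $a_l\setminus U(l,S)$ is at most $0.34d$. By Markov's inequality,
\begin{equation}\label{eq:hub}
\prob\big(|U(l,S)|\ge3d/5\big)\ge\alpha(1-0.34/0.4)\ge\alpha/8.
\end{equation}
For distinct $j,j'\in a_l$, drawing the other elements of $S$ one at a time gives
\[
\prob\big(E(l,j')\mid E(l,j)\big)\ge\prod_{h=0}^{k-2}\Big(1-\frac{\beta-1}{n-\beta-h}\Big)\ge1-p-O\Big(\frac{k\beta^2}{n^2}\Big)\ge0.65.
\]
The middle step compares the product, factor by factor, with $1-p=\prod_{h=0}^{k-2}(1-\frac{\beta-1}{n-1-h})$. The error is $O(1/k)=o(1)$.

Now fix $j\in a_l$ and $W\subseteq a_l$ with $|W|\ge3d/5$. Given $E(l,j)$, the expected size of $W\setminus U(l,S)$ is at most $0.35|W|$. If this size is at most $4|W|/9$, then $|U(l,S)\cap W|\ge d/3$. Markov's inequality gives
\begin{equation}\label{eq:link}
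\prob\big(j\in U(l,S),\ |U(l,S)\cap W|\ge d/3\big)\ge0.66\alpha\big(1-0.35\cdot\tfrac94\big)\ge\alpha/8.
\end{equation}

Each of the events in \eqref{eq:hub} and \eqref{eq:link} implies $l\in S$. By Bonferroni's inequality, the union of $50$ such events, for distinct columns $l$, has probability at least $50\alpha/8-\binom{50}2\alpha^2\ge5\alpha$. The probability that this union fails for each of at least $0.49N_*$ independent supports is therefore at most
\begin{equation}\label{eq:fifty}
(1-\alpha)^{5\cdot0.49N_*}=n^{-2.45}.
\end{equation}

Fix $100$ columns and ignore fewer than $600$ supports. For large $n$, the rest of the first $N_-$ supports can be divided into two groups, each of size at least $0.49N_*$. If all $100$ columns are hard, then one of the following occurs.
\begin{itemize}
\item For $50$ of them, the event in \eqref{eq:hub} fails throughout the first group.
\item For $50$ of them, the first group supplies a set $W_l=U(l,S_i)$ of size at least $3d/5$, where we take the first such set, and for some $j_l\in a_l$ the event in \eqref{eq:link} fails throughout the second group.
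\end{itemize}
In the second case, condition on the first group and take a union bound over the $d^{50}$ choices of rows. By \eqref{eq:fifty}, the two cases together have probability at most $2^{100}(1+d^{50})n^{-2.45}$. Lemma \ref{lem:trees}, with $s=100$ and $t=600$, shows that alternative (ii) fails with probability at most $n^{-1.45+o(1)}$.

Any $c_0<\min\{0.01,c_1\}$ now satisfies the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupon}]
For fixed $t$, the $t$th factorial moment of $Z_N$ is
\[
\prod_{h=0}^{t-1}(n-h)\Big(1-\frac k{n-h}\Big)^N\le\lambda_N^t,
\]
with equality for $t=1$. This gives the mean and the bound on the variance.

For the last assertion it suffices to consider sequences $N=N(n)$ along which $\lambda_N$ converges in $[0,\infty]$. The limits $0$ and $\infty$ are covered by the inequalities of Markov and Chebyshev. Otherwise $N=O(N_*)$, and the factorial moment equals $\lambda_N^t\exp(O(1/n+Nk/n^2))=(1+o(1))\lambda_N^t$. By the method of moments, $Z_N$ is asymptotically Poisson.
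\end{proof}

\section{Supporting lemmas for Theorem \ref{thm:single}}\label{app:lattice}

\begin{proof}[Proof of Lemma \ref{lem:span}]
Let $s=|S|$, and let $A_S$ be the submatrix of columns indexed by $S$. By \eqref{eq:unique}, we can order $S$ as $l_1,\dots,l_s$ and choose rows $j_t\in U(l_t,\{l_t,\dots,l_s\})$. These rows of $A_S$ form a triangular binary matrix with unit diagonal. In particular, $A_S$ has rank $s\le m$.

By back substitution, every other row of $A_S$ is an integer combination of these rows, with coefficients satisfying $|g_t|\le1+\sum_{u>t}|g_u|$. Thus $\sum_t|g_t|\le2^s-1$. It follows that $\ker A_S^T$ contains $m-s$ linearly independent integer vectors $c$ with $\|c\|_1\le2^m$. Each has $|c^T\tilde y|\le\zeta\|c\|_1$, so its lattice vector has norm at most $2^{m+1}$. The first $m-s$ LLL basis vectors therefore have norm at most $2^{(m-1)/2}2^{m+1}\le4^m$.

Conversely, suppose that $(c,c^T\tilde y/\zeta)$ is a lattice vector of norm at most $4^m$. The entries of $A_S^Tc$ are integers of modulus at most $\|c\|_1\le\sqrt m\,4^m\le8^m$. Moreover,
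\[
|c^TAx|\le|c^T\tilde y|+\zeta\|c\|_1\le(1+\sqrt m)4^m\zeta\le8^m\zeta<2^{-b}.
\]
The dissociation hypothesis forces $A_S^Tc=0$. The vectors $c$ selected on line 2 are linearly independent, lie in $\ker A_S^T$, and number at least $m-s$. They are therefore a basis of this kernel, whose orthogonal complement is the required span.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lp}]
If no column of $T$ contains $j$, then $P_j(V)$ is empty. Every column of $T$ which contains $j$ belongs to $P_j(V)$, and the columns of an expanding set are distinct. It remains to show that $j\in U(l,T)$ implies $P_j(V)\subseteq\{a_l\}$.

Write $w\in P_j(V)$ as $w=a_l+Az$ with $\supp(z)\subseteq T$. From $w_j=1$ we get $z_l=0$, and from $\sum_hw_h=d$ we get $\sum_hz_h=0$. The latter implies $\|z\|_\infty\le\|z\|_1/2$. Suppose that $z\ne0$. For each row $g$ put
\[
\mu_g=\max_{h\in\tilde a_g}|z_h|,\qquad\sigma_g=\sum_{h\in\tilde a_g}|z_h|,
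\]
where an empty maximum is zero. If $g\notin a_l$, then $(Az)_g=w_g\ge0$, and so $(Az)_g=|(Az)_g|\ge2\mu_g-\sigma_g$. If $g\in a_l$, then $(Az)_g\ge-\sigma_g$. Summing over all rows gives
\begin{equation}\label{eq:sum}
0=d\sum_hz_h\ge2\sum_{g\notin a_l}\mu_g-d\|z\|_1.
\end{equation}
For $0\le t<\|z\|_\infty$ let $L_t=\{h:|z_h|>t\}\subseteq T\setminus\{l\}$. Expansion of $L_t\cup\{l\}$ gives
\[
|\cN(L_t)\setminus a_l|>\tfrac23d(|L_t|+1)-d=\tfrac23d|L_t|-\tfrac13d.
\]
Integrating over $t$,
\[
\sum_{g\notin a_l}\mu_g=\int_0^{\|z\|_\infty}|\cN(L_t)\setminus a_l|\,\mathrm dt>\tfrac23d\|z\|_1-\tfrac13d\|z\|_\infty\ge\tfrac12d\|z\|_1.
\]
This contradicts \eqref{eq:sum}. Hence $z=0$ and $w=a_l$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The probability that two columns coincide is at most $n^2/\binom md\le n^2k^{-d}\le1/n$.

Sets of size one always expand. Fix $T$ with $2\le t=|T|\le k$, and draw the $dt$ row indices of its columns one at a time. Given the earlier draws, each repeats an earlier index with probability at most $d(t-1)/(m-d)\le dt/m$. The event $|\cN(T)|\le2dt/3$ requires at least $dt/3$ repeats. Its probability is therefore at most
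\[
2^{dt}(dt/m)^{dt/3}=\big(t/(3k)\big)^{dt/3}.
\]
A support has at most $(3k/t)^t$ subsets of size $t$. The function $t\mapsto(t/(3k))^t$ decreases on $[2,k]$, and so is at most $k^{-2}$ there. The probability that some support is not expanding is thus at most
\[
N\sum_{t=2}^k\Big(\frac t{3k}\Big)^{t(d/3-1)}\le Nk^{3-2d/3}\le n^2k^{-3/\gamma}\le\frac1n.\qedhere
\]
\end{proof}

\end{document}
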